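# Continuously Routed Mixtures of Neural Operators Need Many Active Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of neural operators (MoNO) can approximate any Hölder operator between Sobolev balls while evaluating one expert of polynomial size. Its router is discontinuous. We determine how many experts must be active at once when the routing weights are required to be continuous. Let $n_\varepsilon$ and $m_\varepsilon$ be the effective input and output dimensions at accuracy $\varepsilon$. Up to constant factors, $\min\{n_\varepsilon,m_\varepsilon\}$ active experts are necessary and sufficient for polynomial expert size. With at most $c\min\{m_\varepsilon,n_\varepsilon/\log n_\varepsilon\}$ active experts, the optimal expert size is $\exp(\Theta(n_\varepsilon))$, as for a single neural operator. The lower bounds allow any number of stored experts and any continuous gate, chosen with full knowledge of the target. They cannot be obtained by counting experts: a fixed dictionary of irregular experts, indexed by $\mathcal O(m_\varepsilon)$ bits, approximates every target with three active experts. The proof combines a linear dependence among the gates of different targets with a chain-level Borsuk–Ulam argument.

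## 1 Introduction

Neural operators (NOs) approximate maps between function spaces. For general Lipschitz targets they suffer from a curse of parametric complexity [15]. On a ball of $H^s([0,1]^d)$, for example, Lanthaler [14] showed that accuracy $\varepsilon$ requires $\exp(c\varepsilon^{-d/s})$ bits, whatever the architecture. Kratsios, Furuya, Lara, Lassas and de Hoop [12] showed that the network evaluated on one query can be far smaller. Their MoNO sends an input to the nearest of many centers and evaluates the expert stored there, which has polynomially many parameters. A finite-dimensional counterpart appears in [13].

Nearest-center routing jumps at the boundaries of its cells. The usual remedy for such jumps is to blend experts with weights that are sparse but continuous, as in sparsemax [16], ReLU routing [18] and smoothed top-$k$ routing [17]. The analysis in [17] indicates that few additional experts are then needed on average. The guarantee of [12], however, holds for every query.

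This paper asks whether that guarantee survives continuous routing. We keep the accounting of [12], in which neither the router nor the inactive experts count toward active complexity. The answer is that the number of active experts must grow like the smaller of the input and output dimensions. Slightly below that number, the exponential cost of a single NO returns.

**Comparison with earlier lower bounds.** The bounds in [14, 15] concern total size, which is unrestricted here. Boix-Adserà and Rigollet [4] separate mixtures with different numbers of active experts, for linear top-$k$ routers and a given number of stored experts. The Borsuk–Ulam argument for manifold widths [5] applies to constant experts, because the output then factors through the gate. Our experts also see the input. Waist inequalities [8, 10] show that a map to a low-dimensional space has a large fiber. For a fixed gate, one can then seek a target that is hard on this fiber. Our gate is chosen after the target, so it can move the fiber and can itself carry information about the output. We know of no earlier lower bound on expert size that allows both an arbitrary continuous gate and arbitrarily many experts.

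**Contributions.**

1. We find the order of the number of active experts needed for polynomial active complexity under continuous routing.
2. We extend the curse of parametric complexity from one network to continuously routed mixtures with unlimited storage. The exponent has optimal order, and the bound holds until the number of active experts is within a logarithmic factor of the threshold. When the output dimension has the smaller exponent, it holds to within a constant factor.
3. We show that these statements are false for general dictionaries of continuous experts, even small ones. No argument using only the entropy or pseudo-dimension of the expert class can prove them.

**Perspective.** A continuous gate of unlimited power can solve the problem in two elementary ways. It can locate the input, or it can compute the output. Each uses about one active expert per dimension. Our theorem says that experts of polynomial size save at most a constant factor over the better of the two.

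**Organization.** Section 2 defines the models, Section 3 states the results, and Section 4 describes the argument and its scope. Appendix A contains the proofs.

## 2 Problem Setup and Architectures

Fix $d_1,d_2\in\mathbb N$, $s_1,s_2>0$ and $\gamma\in(0,1]$, and put $D_i=[0,1]^{d_i}$. Norms of functions are $L^2$ norms unless marked otherwise. We write $|\cdot|$ for the Euclidean norm, $\mathbb B^n$ for the closed unit ball of $\mathbb R^n$, and $[q]=\{1,\dots,q\}$. Positive constants $c,C$ depend only on the data fixed in this section and may change between occurrences.

### 2.1 Sobolev Approximation Sets

Let $K$ and $K'$ be the unit balls of $H^{s_1}(D_1)$ and $H^{s_2}(D_2)$, with their $L^2$ metrics. The target class is
$$
\mathcal H=\{G^+:K\to K'\;:\;\|G^+(u)-G^+(u')\|\le\|u-u'\|^\gamma\text{ for all }u,u'\in K\}.
$$

We use three standard facts about the unit ball of $H^s([0,1]^d)$. The first two are in [2], and the third follows by taking trigonometric polynomials.

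- It has $\delta$-nets in $L^2$ with at most $\exp(C\delta^{-d/s})$ elements.
- There is a piecewise polynomial orthonormal basis of $L^2$, beginning with the constant $1$, whose first $N$ elements approximate the ball to within $CN^{-s/d}$.
- For every $N$ there is an $N$-dimensional subspace on which $\|u\|_{H^s}\le CN^{s/d}\|u\|$.

Fix such bases $(\varphi_j)$ on $D_1$ and $(\psi_j)$ on $D_2$.

### 2.2 Neural Operator Models

The experts have the finite-rank architecture of [12], with arbitrary channel widths.

**Definition 2.1 (Neural operator).** A neural operator of rank $N$ and depth $L\ge0$ is a map $G$ given by
$$
u_1=\sum_{i,j\le N}C^{(0)}_{ij}(u,\varphi_i)\psi_j+b^{(0)},\qquad
u_{\ell+1}=\tanh\bigl(W^{(\ell)}u_\ell+b^{(\ell)}\bigr)\quad(1\le\ell\le L),
$$
$$
G(u)=\sum_{i,j\le N}C^{(L+1)}_{ij}(u_{L+1},\psi_i)\psi_j+b^{(L+1)}.
$$
The $u_\ell$ are vector-valued functions on $D_2$, and the $C_{ij}$ and $W^{(\ell)}$ are matrices. The inner biases are vectors. The biases $b^{(0)}$ and $b^{(L+1)}$ are tanh or ReLU multilayer perceptrons on $D_2$. If $G$ has $P(G)$ parameters, forming the vector $\theta$, set
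$$
\operatorname{size}(G)=P(G)+\log_2\max\{1,|\theta|_\infty\}.
$$

Thus an expert of size $S$ may have weights exponentially large in $S$. The lower bounds use the architecture only through the next lemma.

**Lemma 2.2 (Regularity and entropy of experts).** Let $S\ge1$ and $B=CS^3$. Every NO of size at most $S$ is bounded by $2^B$ and $2^B$-Lipschitz on $K$. For $0<\rho\le1$, the class of these NOs contains a uniform $\rho$-net with at most $(2/\rho)^B$ elements.

*Proof.* There are at most $S$ layers. The bases are orthonormal and $D_2$ has measure one, so the operator norm of each linear map is at most the Euclidean norm of its parameters, hence at most $S2^S$. The activations are $1$-Lipschitz and vanish at zero. Induction over the layers bounds the output, and its Lipschitz constants in $u$ and $\theta$, by $2^{CS^2}$. There are at most $(S+1)^{CS}$ network shapes. For each, a grid of parameters gives a net with at most $(2^{CS^2}/\rho)^S$ elements. ∎

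### 2.3 Continuously Routed Mixtures

**Definition 2.3 (Continuous $k$-sparse MoNO).** A *$k$-sparse gate* on a metric space is a continuous map $g$ into some $\mathbb R^\Lambda$ such that every value has at most $k$ nonzero entries and $\ell^1$ norm at most one. A *continuous $k$-sparse MoNO* consists of such a gate on $K$ and neural operators $G_1,\dots,G_\Lambda$. Its realization and its expert-active complexity are
$$
G(u)=\sum_{\ell=1}^\Lambda g_\ell(u)G_\ell(u)
\qquad\text{and}\qquad
\max_{\ell}\operatorname{size}(G_\ell).
$$

Partitions of unity of multiplicity $k$ are examples of gates. No bound is imposed on $\Lambda$, on the modulus of continuity of $g$, or on the cost of computing $g$.

Let $S_k(G^+,\varepsilon)$ be the infimum of the expert-active complexity over all continuous $k$-sparse MoNOs with $\sup_{u\in K}\|G^+(u)-G(u)\|\le\varepsilon$. It is nonincreasing in $k$ and in $\varepsilon$.

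## 3 Main Results

**Effective dimensions.** For $0<\varepsilon<1$, set
$$
n_\varepsilon=\varepsilon^{-d_1/(\gamma s_1)},\qquad
m_\varepsilon=\varepsilon^{-d_2/s_2},\qquad
k_\varepsilon=\min\{n_\varepsilon,m_\varepsilon\}.
$$
For $s_i>d_i$, the hard-routed construction of [12] has one active expert with $\mathcal O(\max\{n_\varepsilon,m_\varepsilon\}^4)$ parameters. With constant experts, hard routing also gives size $\mathcal O(m_\varepsilon^2)$ in the sense of Definition 2.1; see Appendix A.1.

**Theorem 3.1 (Active complexity under continuous routing).** There are constants $c,C>0$ with the following properties.

1. For every $G^+\in\mathcal H$ and $0<\varepsilon<1$,
$$
k\ge Ck_\varepsilon\quad\Longrightarrow\quad S_k(G^+,\varepsilon)\le Cm_\varepsilon^2.
$$
2. For every $\beta>0$ there are $c_\beta>0$ and $G^+\in\mathcal H$ such that, for all sufficiently small $\varepsilon$,
$$
k\le c_\beta k_\varepsilon\quad\Longrightarrow\quad S_k(G^+,\varepsilon)\ge\varepsilon^{-\beta}.
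$$
3. There is $G^+\in\mathcal H$ such that, for all sufficiently small $\varepsilon$,
$$
k\le c\min\Bigl\{m_\varepsilon,\frac{n_\varepsilon}{\log n_\varepsilon}\Bigr\}
\quad\Longrightarrow\quad S_k(G^+,\varepsilon)\ge\exp(cn_\varepsilon).
$$

*Proof.* See Appendix A.1 for part 1 and Appendix A.5 for parts 2 and 3. ∎

In parts 2 and 3, one operator is hard at every small accuracy, although the gate and the experts may be chosen afresh for each $\varepsilon$.

**Corollary 3.2 (The threshold).** Write $S_k(\varepsilon)=\sup_{G^+\in\mathcal H}S_k(G^+,\varepsilon)$. The quantity $S_{k(\varepsilon)}(\varepsilon)$ is polynomially bounded as $\varepsilon\downarrow0$ if $k(\varepsilon)\ge Ck_\varepsilon$, and only if $\liminf_{\varepsilon\downarrow0}k(\varepsilon)/k_\varepsilon>0$. If $d_2/s_2<d_1/(\gamma s_1)$, then
$$
S_k(\varepsilon)=\exp(\Theta(n_\varepsilon))\quad\text{for }1\le k\le cm_\varepsilon,
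\qquad
S_k(\varepsilon)=\mathcal O(m_\varepsilon^2)\quad\text{for }k\ge Cm_\varepsilon.
$$

*Proof.* The first assertion follows from parts 1 and 2. Under the additional assumption, $m_\varepsilon\le n_\varepsilon/\log n_\varepsilon$ for small $\varepsilon$. Apply parts 1 and 3 and Proposition 3.3 below. ∎

| Routing | Active experts | Worst-case expert size |
|---|---|---|
| None | $1$ | $\exp(\Theta(n_\varepsilon))$ |
| Nearest center | $1$ | $\mathcal O(m_\varepsilon^2)$ |
| Continuous | $k\le c\min\{m_\varepsilon,n_\varepsilon/\log n_\varepsilon\}$ | $\exp(\Theta(n_\varepsilon))$ |
| Continuous | $k=o(k_\varepsilon)$ | superpolynomial |
| Continuous | $k\ge Ck_\varepsilon$ | $\mathcal O(m_\varepsilon^2)$ |

*Table 1. Expert size needed for uniform accuracy $\varepsilon$ on $\mathcal H$. The number of stored experts is unrestricted in the last four rows.*

The exponent in part 3 has optimal order because a single network attains it. The construction is a routine use of nets. We include it because our notion of size also accounts for the weights.

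**Proposition 3.3 (Single-NO baseline).** Every $G^+\in\mathcal H$ is uniformly within $\varepsilon$ of one NO of size at most $\exp(Cn_\varepsilon)$.

*Proof.* See Appendix A.1. ∎

Lemma 2.2 contains an entropy bound and a very weak regularity bound. For a single network, the entropy bound alone yields the curse [14]. For mixtures it does not.

**Proposition 3.4 (Three irregular experts suffice).** For every $0<\varepsilon<1$ there is a set $\mathcal N$ of continuous maps $K\to K'$, with $\log|\mathcal N|\le Cm_\varepsilon$, such that every $G^+\in\mathcal H$ is uniformly within $\varepsilon$ of a mixture of members of $\mathcal N$ with a $3$-sparse gate.

*Proof.* See Appendix A.6. ∎

## 4 Proof Strategy and Discussion

The lower bounds compare the gates of many different targets. We index targets by a grid $[M]^q$. For any two targets we supply a simplex of inputs on which their outputs differ, and these simplices fit together continuously. Lemma A.2 shows that, if $q\ge2k+2$, such a family forces the expert size to be at least a power of $\log M$, up to factors polynomial in $1/\varepsilon$.

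**What the obstruction lemma contributes.** Gates take values in a $k$-dimensional complex. Where two targets differ, their gates must differ. After discretizing the inputs and the gate values, each gate becomes a linear map between chain groups over $\mathbb F_2$. There can be far too many such maps for the pigeonhole principle, but the vector space containing them has small dimension. Hence some nonempty set of targets has gates summing to zero along every grid line. These relations let pairs of gates assemble into an antipodally symmetric cycle of dimension $q-1$. The Borsuk–Ulam principle forbids this in a complex of dimension $2k$.

The final step is the standard chain-level argument for deleted products, as used in [7]. Goaoc, Holmsen and Patáková [6] also combine homological obstructions with cancellation on grids, using Ramsey's theorem to find a subgrid in the kernel of a linear map. We need only a dimension count, which is what gives an exponential bound.

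**The hard families.** Lemma A.3 uses Reed–Solomon codes to make $\log M$ exponential in the input dimension $n$, for $q$ up to order $n/\log n$. Lemma A.4 uses random tensors to make $\log M$ any prescribed power of $q$, with input and output dimensions proportional to $q$.

**Scope of the result.** The theorem concerns uniform error and the largest number of experts active on any query. It is therefore consistent with the average-case conclusions of [17]. Continuity is required of the gate, so hard-routed experts that happen to agree on their interfaces are not covered. The weights enter through their logarithm: part 3 permits doubly exponential weights, but makes no claim about parameter count with unrestricted weights. Finally, for $k$ between the thresholds of parts 3 and 1, we do not determine the exact growth of the expert size.

## Appendix A. Detailed Proofs

### A.1 Proof of Theorem 3.1(1) and Proposition 3.3

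***Step 1: Finite-dimensional encoding and decoding.*** Put $\delta=\frac14(\varepsilon/4)^{1/\gamma}$. Choose $N_1\le Cn_\varepsilon$ and $N_2\le Cm_\varepsilon$ so that the basis projection errors on $K$ and $K'$ are at most $\delta$ and $\varepsilon/4$. Let $x(u)=((u,\varphi_j))_{j\le N_1}$, and let $v(u)$ be the projection of $G^+(u)$ onto the span of $\psi_1,\dots,\psi_{N_2}$. For $u,u'\in K$,
$$
|x(u)-x(u')|\le2\delta
\ \Longrightarrow\ \|u-u'\|\le4\delta
\ \Longrightarrow\ \|G^+(u)-v(u')\|\le\varepsilon/2. \tag{1}
$$

A constant operator with value $\sum_{j\le N_2}a_j\psi_j$, where $|a_j|\le N_2$, is an NO of size $\mathcal O(N_2^2)$. Indeed, take $L=0$, $C^{(0)}=0$, $b^{(0)}=1$ and $C^{(1)}_{1j}=a_j$, with the remaining terms zero. Storing $v(u_\ell)$ at the points $u_\ell$ of a $\delta$-net gives the nearest-center row of Table 1.

***Step 2: Two continuous gates.*** Triangulate $[-1,1]^{N_1}$ by simplices of diameter at most $\delta$, and use the barycentric coordinates of $x(u)$ as a gate. It is $(N_1+1)$-sparse. For each vertex that is active somewhere on $K$, pick an input $u'$ at which it is active and attach the constant expert $v(u')$. By (1), the error is at most $\varepsilon/2$.

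Alternatively, for $j\le N_2$, give the constant experts $\pm N_2\psi_j$ the weights $(1\pm(G^+(u),\psi_j))/(2N_2)$. This gate is $2N_2$-sparse and the mixture equals $v(u)$. The better of the two constructions proves Theorem 3.1(1).

***Step 3: A single network.*** Let $u_1,\dots,u_\Lambda$ be a $\delta$-net in $K$ with $\log\Lambda\le Cn_\varepsilon$. Put $a_\ell=|x(u)-x(u_\ell)|^2$, so that each $a_\ell-a_j$ is affine in $x(u)$. With $\sigma=(1+\tanh)/2$ and $\lambda=C\delta^{-2}\log(2\Lambda/\varepsilon)$, define
$$
h_\ell=\sigma\Bigl(\frac\lambda4-\lambda\sum_j\sigma\bigl(\lambda(a_\ell-a_j-\delta^2)\bigr)\Bigr),\qquad
w_\ell=\tanh\Bigl(\lambda\sum_{j\le\ell}h_j\Bigr)-\tanh\Bigl(\lambda\sum_{j<\ell}h_j\Bigr).
$$
We use $\sigma(-t)\le e^{-2t}$ and $\min_ja_j\le\delta^2$. If $a_\ell$ is minimal, the sum in $h_\ell$ is at most $1/4$, so $h_\ell\ge1/2$. If $a_\ell\ge2\delta^2$, that sum is at least $1/2$, so $h_\ell\le e^{-\lambda/2}$.

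Moreover, $0\le w_\ell\le\lambda h_\ell$ and $1-2e^{-\lambda}\le\sum_\ell w_\ell\le1$. By (1),
$$
\Bigl\|G^+(u)-\sum_\ell w_\ell v(u_\ell)\Bigr\|
\le\frac\varepsilon2+2\Lambda\lambda e^{-\lambda/2}+2e^{-\lambda}\le\varepsilon.
$$
Since $\psi_1=1$, this approximant is an NO whose hidden channels are constant functions. It has three tanh layers and rank $\max\{N_1,N_2\}$. Its width and weights are polynomial in $\Lambda/\varepsilon$. This proves Proposition 3.3. ∎

### A.2 The obstruction lemma

For integers $q,M\ge2$, let $\mathcal J$ be the following simplicial complex. Its vertices are the triples $(i,a,b)$ with $i\in[q]$ and distinct $a,b\in[M]$. Its simplices are the sets of vertices with distinct first entries. The involution $\tau(i,a,b)=(i,b,a)$ sends each simplex to a disjoint one.

Distinct points $z,z'\in[M]^q$ determine the simplex
$$
\langle z,z'\rangle=\{(i,z_i,z'_i):z_i\ne z'_i\}.
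$$
For $Z\subseteq[M]^q$, let $\mathcal J_Z$ be the subcomplex generated by these simplices with $z,z'\in Z$. We identify complexes with their geometric realizations. All cells are closed.

**Definition A.1 (Separated family).** Let $0<\eta\le1$. A *$(q,M,\eta)$-family* consists of $1$-Lipschitz maps $F_z$ from $\mathbb B^n$ into the unit ball of a normed space $H$, indexed by a set $Z\subseteq[M]^q$ with $|Z|\ge M^q/2$. We require a continuous map $\chi:\mathcal J_Z\to\mathbb B^n$ such that $\chi\circ\tau=\chi$ and
$$
\|F_z(x)-F_{z'}(x)\|\ge\eta
\qquad\text{for all distinct }z,z'\in Z\text{ and all }x\in\chi(\langle z,z'\rangle). \tag{2}
$$

**Lemma A.2 (Obstruction to sparse gates).** Let $(F_z)$ be a $(q,M,\eta)$-family, and let $k\ge1$ satisfy $q\ge2k+2$. Let $E_1,\dots,E_\Lambda:\mathbb B^n\to H$ be bounded by $\Gamma\ge1$ and $\Gamma$-Lipschitz. Suppose that each $z\in Z$ has a $k$-sparse gate $g^z:\mathbb B^n\to\mathbb R^\Lambda$ with
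$$
\sup_{x\in\mathbb B^n}\Bigl\|F_z(x)-\sum_\ell g^z_\ell(x)E_\ell(x)\Bigr\|\le\frac\eta{10}.
$$
Then
$$
M\le2q\,\Lambda^k\bigl(50(n+k)\Gamma/\eta\bigr)^{n+k}.
$$

*Proof.*

***Step 1: Discretization.*** Extend the maps $F_z$, $E_\ell$ and $g^z$ to $X=[-1,1]^n$ by nearest-point projection onto $\mathbb B^n$. Let $Y$ be the set of vectors in $[-1,1]^\Lambda$ with at most $k$ nonzero entries. Give $X$ and $Y$ the cubical grids of mesh $1/\nu$, where $\nu=\lceil10(n+k)\Gamma/\eta\rceil$. Then $\dim Y\le k$. The product $V$ of the numbers of cells of $X$ and $Y$ satisfies
$$
V\le\Lambda^k(4\nu+1)^{n+k}\le\Lambda^k\bigl(50(n+k)\Gamma/\eta\bigr)^{n+k}.
$$
We assume $M>2qV$ and derive a contradiction.

Write $\Psi_y=\sum_\ell y_\ell E_\ell$. Suppose that $x,x'$ lie in one cell of $X$, and that $y$ and $y'=g^z(x')$ lie in one cell of $Y$. Then $|x-x'|\le\sqrt n/\nu$, $|y-y'|_1\le k/\nu$ and $|y'|_1\le1$. Consecutive terms in the list
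$$
F_z(x),\quad F_z(x'),\quad\Psi_{y'}(x'),\quad\Psi_{y'}(x),\quad\Psi_y(x)
$$
therefore differ by at most $\eta/10$. Hence
$$
\|F_z(x)-\Psi_y(x)\|\le2\eta/5. \tag{3}
$$

***Step 2: Chain maps.*** We use cellular approximation [9, Theorem 4.8] in the following form. Let $f:P\to Q$ be a continuous map of finite regular cell complexes. Suppose that subcomplexes $Q(\sigma)\supseteq f(\sigma)$, called carriers, are assigned to the cells of $P$ in an inclusion-preserving way. Then some cellular map sends each $\sigma$ into $Q(\sigma)$.

To obtain it, treat the dimensions in increasing order. Deform the map on each $j$-cell into the $j$-skeleton of its carrier, relative to its boundary. Extend the deformation over each higher cell within that cell's carrier. If the data are equivariant under cellular involutions and no cell of $P$ is invariant, treat one cell in each orbit. The resulting map is then equivariant.

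Let $C_*$ denote cellular chains over $\mathbb F_2$. Apply this fact to $g^z:X\to Y$, taking as the carrier of $\xi$ the union of the cells that meet $g^z(\xi)$. We obtain chain maps
$$
f_z:C_*(X)\to C_*(Y).
$$
Apply it also to $(\chi,\chi):\mathcal J_Z\to X\times X$, taking as the carrier of $\sigma$ the union of the sets $\xi\times\xi$ over the cells $\xi$ that meet $\chi(\sigma)$. We obtain a chain map
$$
\Delta:C_*(\mathcal J_Z)\to C_*(X)\otimes C_*(X),\qquad\Delta\tau=\tau\Delta,
$$
where $\tau$ acts on products by exchanging the factors. All these maps send vertices to vertices.

Let $Y^*\subset Y\times Y$ be the deleted product, whose cells are the products $\zeta\times\zeta'$ of disjoint cells. For distinct $z,z'\in Z$, set
$$
\omega(z,z')=(f_z\otimes f_{z'})\Delta\langle z,z'\rangle.
$$
Then $\omega(z',z)=\tau\omega(z,z')$. We claim that $\omega(z,z')\in C_*(Y^*)$.

Indeed, let $\zeta\times\zeta'$ occur in this chain. By the choice of carriers, some cell $\xi$ contains a point $x\in\chi(\langle z,z'\rangle)$, while $\zeta$ and $\zeta'$ are faces of cells meeting $g^z(\xi)$ and $g^{z'}(\xi)$, respectively. If $y\in\zeta\cap\zeta'$, then (3) places both $F_z(x)$ and $F_{z'}(x)$ within $2\eta/5$ of $\Psi_y(x)$. This contradicts (2).

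***Step 3: A linear dependence on every grid line.*** The maps $f_z$ lie in an $\mathbb F_2$-vector space of dimension at most $V$. There are $qM^{q-1}$ axis-parallel lines in $[M]^q$, and $qM^{q-1}V<|Z|$. A homogeneous linear system with fewer equations than unknowns has a nonzero solution. Hence there is a nonempty set $A\subseteq Z$ such that
$$
\sum_{z\in A\cap\ell}f_z=0\qquad\text{for every axis-parallel line }\ell. \tag{4}
$$
Evaluating (4) at a vertex of $X$ shows that every $|A\cap\ell|$ is even. Fix $p\in A$.

***Step 4: Hemisphere chains.*** For nonempty $I\subseteq[q]$, let $\mathcal P(I)$ be the set of pairs $(z,z')\in A^2$ such that exactly one of $z_i,z'_i$ equals $p_i$ when $i\in I$, and both equal $p_i$ when $i\notin I$. For $j\in[q]$, define
$$
b_j=\sum_{\substack{(z,z')\in\mathcal P([j])\\ z'_j=p_j}}\omega(z,z')\ \in\ C_{j-1}(Y^*).
$$
The chain $b_1$ is a sum of vertices, one for each point of $A\setminus\{p\}$ on the line through $p$ in direction $1$. It therefore has an odd number of vertices. We claim that
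$$
\partial b_j=(1+\tau)b_{j-1}\qquad(2\le j\le q). \tag{5}
$$

Let $\partial_i\langle z,z'\rangle$ be the face obtained by deleting the vertex with first entry $i$. Then $\partial b_j$ is the sum of the terms
$$
(f_z\otimes f_{z'})\Delta\,\partial_i\langle z,z'\rangle
$$
over $i\le j$ and over the pairs defining $b_j$.

Fix $i$, and consider first the terms with $z'_i=p_i$. Group them according to $z'$ and the line $\ell$ through $z$ in direction $i$. Let $z^0$ be the point of $\ell$ with $i$th coordinate $p_i$. Within a group, the face is always $\langle z^0,z'\rangle$, and $z$ runs over $(A\cap\ell)\setminus\{z^0\}$. By (4), the group sums to $\omega(z^0,z')$ if $z^0\in A$, and to zero otherwise. When $z^0\in A$ the group is nonempty, because $|A\cap\ell|$ is even.

For $i<j$, these terms therefore add up to the sum of $\omega$ over the pairs in $\mathcal P([j]\setminus\{i\})$ with $z'_j=p_j$. The terms with $z_i=p_i$ give the same sum, by (4) applied to the second factor. The two sums cancel.

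For $i=j$, only terms of the first kind occur. They give the sum of $\omega$ over all of $\mathcal P([j-1])$, which is $(1+\tau)b_{j-1}$. This proves (5).

***Step 5: The Borsuk–Ulam contradiction.*** Since $\dim Y^*\le2k<q-1$, we have $b_q=0$. The involution permutes the cells of $Y^*$ freely, so the kernel of $1+\tau$ equals its image in each degree.

Start with $e_q=0$. Suppose that $e_j\in C_j(Y^*)$ satisfies $(1+\tau)(b_j+\partial e_j)=0$. Choose $e_{j-1}$ with
$$
b_j+\partial e_j=(1+\tau)e_{j-1}.
$$
If $j\ge2$, applying $\partial$ and using (5) gives $(1+\tau)(b_{j-1}+\partial e_{j-1})=0$, so the induction continues. At $j=1$ we obtain $b_1=\partial e_1+(1+\tau)e_0$. This chain has an even number of vertices, contrary to Step 4. ∎

### A.3 A separated family from codes

**Lemma A.3 (Code family).** There is an absolute constant $C_1\ge1$ with the following property. For all integers $q\ge2$ and $R\ge16q^2$, there is a $(q,M,2/3)$-family of maps $\mathbb B^n\to\mathbb R^q$ with
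$$
q\le n\le C_1q\log R,\qquad\log_2M\ge R^q.
$$

*Proof.*

***Step 1: The code.*** Put $d=8q$, $Q=[0,R]^d$ and $\Omega=Q\cap\mathbb Z^d$. Use the standard triangulation of $Q$ with vertex set $\Omega$ and $d!$ maximal simplices in each unit cube. Let $t=\lceil\log_2|\Omega|\rceil$, and identify $\Omega$ with a subset of $\mathbb F_{2^t}$.

Identify $[M]$ with the polynomials over this field of degree less than $R^q$. Then $M=2^{tR^q}$, and distinct polynomials agree at fewer than $R^q$ points. Write the $t$ binary coordinates of $a(v)$ as signs $a(v,\ell)\in\{\pm1\}$, $\ell\in[t]$. We take $Z=[M]^q$.

***Step 2: The maps.*** A *label* is a tuple $(j,i,v,\ell)\in W=[q]\times[q]\times\Omega\times[t]$. Call $j$ its color and $v$ its site. A set of labels is *admissible* if its colors are distinct and its sites lie in one simplex of $Q$. The number of maximal admissible sets is at most
$$
R^dd!\,\bigl(q(d+1)t\bigr)^q\le R^{Cq}.
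$$

Any $T$ coordinate subspaces of dimension at most $2q$ admit a common linear map $\Phi$ into $\mathbb R^n$, where $n=\lceil C(q+\log T)\rceil$, with $|x|/2\le|\Phi x|\le|x|$ on each subspace. This follows from [1, Lemma 5.1], a union bound and rescaling. Apply it to the subspaces of $\mathbb R^W$ supported on unions of two maximal admissible sets. Then $q\le n\le C_1q\log R$.

Let $\Xi\subset\mathbb R^W$ be the set of unit vectors with admissible support. Define
$$
T_zx=\sum_{(j,i,v,\ell)\in W}x_{(j,i,v,\ell)}\,z_i(v,\ell)\,e_j\in\mathbb R^q,
$$
where $(e_j)$ is the standard basis. For $x\in\Xi$ we have $|T_zx|=1$. For $x,x'\in\Xi$, the vector $x-x'$ has at most two nonzero entries of each color. Thus
$$
|T_z(x-x')|\le\sqrt2\,|x-x'|\le3|\Phi x-\Phi x'|.
$$
The formula $F_z(\Phi x)=T_zx/3$ therefore defines a $1$-Lipschitz map on $\Phi(\Xi)\subseteq\mathbb B^n$. Extend it to $\mathbb B^n$ by Kirszbraun's theorem, and project its values onto $\mathbb B^q$.

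***Step 3: Avoiding the sites of agreement.*** Let $\bar{\mathcal J}$ be defined like $\mathcal J$, but with vertices $w=(i,\{a,b\})$ in which the pair is unordered. For such a vertex, put
$$
\mathcal B_w=\bigcup_{v\in\Omega:\ a(v)=b(v)}\bigl(v+[-1,1]^d\bigr).
$$
We construct a continuous map $f:\bar{\mathcal J}\to Q$ such that
$$
\text{for each }y,\text{ some vertex }w\text{ of the smallest simplex containing }y\text{ has }f(y)\notin\mathcal B_w. \tag{6}
$$

Let $U_1,\dots,U_q$ be independent and uniform in $Q$. In a convex combination of these points, round each coefficient down to a multiple of $1/(qR)$. This moves the combination by at most one in the maximum norm, and leaves some coefficient at least $1/q$. There are at most $(qR+1)^q$ rounded coefficient vectors. For each, condition on all points except one with coefficient at least $1/q$. This gives
$$
\Pr\bigl[\operatorname{conv}(U_1,\dots,U_q)\text{ meets }v+[-1,1]^d\bigr]
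\le(qR+1)^q(4q/R)^d\le R^{-2q}.
$$
So the convex hull meets a given $\mathcal B_w$ with probability less than $R^{-q}\le1/q!$.

We now choose a point $p_\sigma\in Q$ for each simplex $\sigma$ of $\bar{\mathcal J}$, in order of increasing dimension. If $\sigma$ has $j$ vertices, we require
$$
\sum_{\sigma_1\subset\dots\subset\sigma_j=\sigma}
\Pr\bigl[\operatorname{conv}(p_{\sigma_1},\dots,p_{\sigma_j},U_{j+1},\dots,U_q)\text{ meets }\mathcal B_{\sigma_1}\bigr]<\frac{j!}{q!}. \tag{7}
$$
The sum is over the flags in which $\sigma_h$ has $h$ vertices. For $j=1$, a suitable point exists by averaging. For $j>1$, average the left side over a uniform $p_\sigma$. The result is the sum of the corresponding expressions for the $j$ facets of $\sigma$, which is less than $j!/q!$. So a suitable point exists again.

Let $f$ send the barycenter of each $\sigma$ to $p_\sigma$, and be affine on the barycentric subdivision. Every probability in (7) is less than one. Hence $\operatorname{conv}(p_{\sigma_1},\dots,p_{\sigma_j})$ misses $\mathcal B_{\sigma_1}$ for every flag. The simplices of these flags cover $\sigma$, which proves (6).

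***Step 4: The separating map.*** Take a simplicial approximation $f'$ of $f$ on an iterated barycentric subdivision of $\bar{\mathcal J}$. The vertices of a barycentric subdivision of a $(q-1)$-dimensional complex have a proper coloring by $[q]$.

Let $y$ be a vertex of the subdivision, with color $j$. Put $v=f'(y)\in\Omega$, and take $w=(i,\{a,b\})$ from (6). Since $|v-f(y)|_\infty\le1$, we have $a(v)\ne b(v)$. Choose $\ell$ with $a(v,\ell)=-b(v,\ell)$, and give $y$ the label $(j,i,v,\ell)$.

The labels on each simplex of the subdivision form an admissible set. Send each vertex to the coordinate vector of its label, extend affinely, and normalize to Euclidean length one. This gives a continuous map $x:\bar{\mathcal J}\to\Xi$. Let $\chi$ be the natural map $\mathcal J\to\bar{\mathcal J}$ followed by $\Phi\circ x$. Then $\chi\circ\tau=\chi$.

On the image of $\langle z,z'\rangle$, every label used satisfies $z_i(v,\ell)=-z'_i(v,\ell)$. Hence $T_zx=-T_{z'}x$ there, and (2) holds with $\eta=2/3$. ∎

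### A.4 A separated family from random tensors

**Lemma A.4 (Tensor family).** For every integer $r\ge2$ there are $c_r,\eta_r\in(0,1]$ with the following property. For all sufficiently large $d$, there is a $(q,M,\eta_r)$-family of maps $\mathbb B^{q+rd}\to\mathbb R^d$ with
$$
q=\lfloor c_rd\rfloor,\qquad M=\lfloor\exp(d^{r-1}/100)\rfloor.
$$

*Proof.* For a tensor, $\|\cdot\|_2$ denotes the Euclidean norm of its entries and $\|\cdot\|_{\rm op}$ its norm as a multilinear form.

***Step 1: The maps.*** Let $q\le d$. For $i\in[q]$ and $a\in[M]$, let $T_{i,a}$ be a tensor of order $r+1$ on $\mathbb R^d$. Take all entries to be independent uniform signs. For $z\in[M]^q$, set
$$
T_z(s,x_1,\dots,x_{r+1})=\sum_{i\le q}s_iT_{i,z_i}(x_1,\dots,x_{r+1}).
$$
At fixed unit arguments, Hoeffding's inequality gives $\Pr[|T_z|>t]\le2e^{-t^2/2}$. The norm $\|T_z\|_{\rm op}$ is at most twice the maximum over $1/(2r+4)$-nets of the $r+2$ unit spheres. These nets have at most $(4r+9)^{(r+2)d}$ tuples. So there is $\kappa\ge1$, depending only on $r$, such that $\|T_z\|_{\rm op}\le\kappa\sqrt d$ with probability at least $9/10$.

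Let $Z$ be the set of $z$ satisfying this bound. By Markov's inequality, $|Z|\ge M^q/2$ with probability at least $4/5$. By Hoeffding's inequality again, the entrywise inner products satisfy
$$
|T_{i,a}\cdot T_{i',a'}|\le\frac{d^{r+1}}{4q}\qquad\text{whenever }(i,a)\ne(i',a'), \tag{8}
$$
except with probability at most $2(qM)^2\exp(-d^{r-1}/32)$. This tends to zero.

Put $c_r=2^{-r-2}\kappa^{-2}$ and $q=\lfloor c_rd\rfloor$, and fix tensors with both properties. For $z\in Z$, define
$$
F_z(s,x_1,\dots,x_r)=\frac{T_z(s,x_1,\dots,x_r,\cdot)}{(r+1)\kappa\sqrt d}\in\mathbb R^d.
$$
This map is bounded by one on $\mathbb B^{q+rd}$. Changing one argument at a time shows that it is $1$-Lipschitz there.

***Step 2: Difference tensors.*** Suppose that $y\in\mathcal J_Z$ has barycentric coordinate $y_i$ at the vertex $(i,a_i,b_i)$, with $y_i=0$ for absent indices. Let $s(y)$ be the unit vector proportional to $(y_i)_{i\le q}$, and put
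$$
H_y=\sum_is_i(y)(T_{i,a_i}-T_{i,b_i}).
$$
This tensor is a continuous semialgebraic function of $y$, and $H_{\tau y}=-H_y$. On $\langle z,z'\rangle$ it equals $(T_z-T_{z'})(s(y),\cdot)$. Hence $\|H_y\|_{\rm op}\le2\kappa\sqrt d$.

The coefficient vector $\lambda$ of $H_y$ in terms of the $T_{i,a}$ has $|\lambda|^2=2$ and $|\lambda|_1^2\le4q$. By (8),
$$
\|H_y\|_2^2\ge d^{r+1}\Bigl(|\lambda|^2-\frac{|\lambda|_1^2}{4q}\Bigr)\ge d^{r+1}.
$$

***Step 3: The separating map.*** We choose unit vectors $x_1(y),\dots,x_r(y)$ that are continuous, semialgebraic and $\tau$-invariant, so that
$$
\|H_y(x_1(y),\dots,x_j(y),\cdot)\|_2^2\ge2^{-j}d^{r+1-j}\qquad(0\le j\le r). \tag{9}
$$
The case $j=0$ is Step 2. Suppose that (9) holds for some $j<r$. Let $Q_y$ be the symmetric matrix of the quadratic form
$$
x\mapsto\|H_y(x_1(y),\dots,x_j(y),x,\cdot)\|_2^2.
$$
Its trace is the left side of (9). Its eigenvalues are at most $4\kappa^2d^{r-j}$: expand all but one of the $r-j$ remaining arguments in the standard basis, and use the bound on $\|H_y\|_{\rm op}$. Therefore at least $2^{-j-1}d/(4\kappa^2)\ge q$ eigenvalues exceed $\theta=2^{-j-1}d^{r-j}$.

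Let $A_y$ be the positive part of the matrix $Q_y-\theta I$. It is continuous, semialgebraic and $\tau$-invariant, and has rank at least $q$. The dimension of a semialgebraic set is at most the dimension of its base plus the largest dimension of a fiber, and projections do not increase dimension [3]. Thus
$$
\dim\{(y,v)\in\mathcal J_Z\times\mathbb R^d:A_yv=0\}\le(q-1)+(d-q)<d,
$$
and some $v\in\mathbb R^d$ has $A_yv\ne0$ for every $y$. Set $x_{j+1}(y)=A_yv/|A_yv|$. This vector lies in the span of the eigenvectors of $Q_y$ with eigenvalues above $\theta$, so (9) holds for $j+1$.

Finally, put $\chi(y)=(s(y),x_1(y),\dots,x_r(y))/\sqrt{r+1}$. By (9) with $j=r$, condition (2) holds with $\eta_r=2^{-r/2}(r+1)^{-(r+3)/2}/\kappa$. ∎

### A.5 Proof of Theorem 3.1(2) and (3)

***Step 1: Placing a family in the Sobolev balls.*** Let $\delta$ range over sufficiently small powers of $1/2$, and put
$$
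\bar n=c_0\delta^{-d_1/s_1},\qquad\bar m=c_0\delta^{-\gamma d_2/s_2}.
$$
Choose $c_0$ small. By Section 2.1, for $n\le\bar n$ and $m\le\bar m$ there are linear isometries $\iota:\mathbb R^n\to L^2(D_1)$ and $\jmath:\mathbb R^m\to L^2(D_2)$ such that
$$
u_\delta(x):=8\delta\mathbf 1+\delta\iota x\in K\quad(x\in\mathbb B^n),
\qquad\delta^\gamma\jmath(\mathbb B^m)\subseteq K'.
$$

Suppose that for each such $\delta$ we have a $(q,M,\eta)$-family of maps $\mathbb B^n\to\mathbb R^m$ with $4\le q\le n\le\bar n$ and $m\le\bar m$. Here $\eta$ is fixed, while the other parameters depend on $\delta$. Put $k=\lfloor q/4\rfloor$ and $\rho=\eta\delta^\gamma/80$.

Let $S\ge1$. Assume that for every $z$, some continuous $k$-sparse MoNO $G$ with experts of size at most $S$ satisfies
$$
\sup_{x\in\mathbb B^n}\bigl\|G(u_\delta(x))-\tfrac14\delta^\gamma\jmath F_z(x)\bigr\|\le\rho. \tag{10}
$$
Replace each expert by a member of the $\rho$-net from Lemma 2.2, and add the weights of experts that become equal. The new gate is still $k$-sparse, and the error is at most $2\rho$.

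Now compose with $u_\delta$ and multiply the experts by $4\delta^{-\gamma}$. The error becomes at most $\eta/10$. So Lemma A.2 applies to the family $(\jmath F_z)$, with $\Lambda\le(2/\rho)^B$ and $\Gamma=4\delta^{-\gamma}2^B$, where $B=CS^3$. Taking logarithms gives
$$
\log M\le C_\eta\,\bar n\,S^3\log(1/\delta).
$$
Define
$$
S_\delta=\left(\frac{\log M}{2C_\eta\,\bar n\log(1/\delta)}\right)^{1/3}. \tag{11}
$$
It follows that there is an index $z(\delta)$ for which (10) cannot be achieved with experts of size at most $S_\delta$. If $S_\delta<1$, this is trivial.

***Step 2: One operator for all scales.*** Let $\pi$ be the nearest-point projection onto $\mathbb B^n$, and let $\vartheta(t)=\min\{1,(2-t)_+\}$. For $u\in K$, put $v=\delta^{-1}u-8\cdot\mathbf 1$ and
$$
G_\delta(u)=\tfrac14\delta^\gamma\,\vartheta(\|v\|)\,\jmath F_{z(\delta)}(\pi\iota^*v).
$$
This operator takes values in $K'$, is bounded by $\delta^\gamma/4$, and has Lipschitz constant at most $\delta^{\gamma-1}/2$. Its $\gamma$-Hölder constant is therefore at most $1/2$. It vanishes unless $6\delta<\|u\|<10\delta$, and these shells are disjoint for different dyadic $\delta$.

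Set $G^+=\sum_\delta G_\delta$. At most two summands contribute to any difference $G^+(u)-G^+(u')$, so $G^+\in\mathcal H$. Also $G^+(u_\delta(x))=\frac14\delta^\gamma\jmath F_{z(\delta)}(x)$ for $x\in\mathbb B^n$.

Given a small $\varepsilon$, take the least dyadic $\delta$ with $\eta\delta^\gamma/80\ge\varepsilon$. Then $\bar n\asymp n_\varepsilon$ and $\bar m\asymp m_\varepsilon$, with constants depending on $\eta$. Step 1 gives
$$
S_k(G^+,\varepsilon)\ge S_\delta\qquad\text{for all }k\le q/4. \tag{12}
$$

***Step 3: The polynomial threshold.*** Use Lemma A.4 with $d=\lfloor\min\{\bar n/(r+1),\bar m\}\rfloor$. The dimension conditions of Step 1 hold for small $\delta$. With constants depending on $r$, we have $q\asymp k_\varepsilon$ and $\log M\asymp k_\varepsilon^{r-1}$. Both $k_\varepsilon$ and $n_\varepsilon$ are fixed positive powers of $1/\varepsilon$. If $r$ is large enough in terms of $\beta$, then (11) exceeds $\varepsilon^{-\beta}$ for all small $\varepsilon$. Now (12) proves part 2.

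***Step 4: The exponential bound.*** Use Lemma A.3 with
$$
q=\Bigl\lfloor\frac1{3C_1}\min\Bigl\{\bar m,\frac{\bar n}{\log\bar n}\Bigr\}\Bigr\rfloor,
\qquad
R=\Bigl\lfloor\exp\Bigl(\frac{\bar n}{C_1q}\Bigr)\Bigr\rfloor.
$$
For small $\delta$ we have $q\ge4$ and $R\ge\lfloor\bar n^3\rfloor\ge16q^2$. The input dimension is at most $C_1q\log R\le\bar n$, and the output dimension is $q\le\bar m$. Finally,
$$
\log_2M\ge R^q\ge\exp\bigl(\bar n/(2C_1)\bigr).
$$
Thus (11) is at least $\exp(cn_\varepsilon)$ for small $\varepsilon$, and (12) proves part 3. ∎

### A.6 Proof of Proposition 3.4

The construction uses shifted grids, as does Kolmogorov's superposition theorem [11]. Each target receives its own grid. A few shared experts then agree with each target near the walls of that target's grid.

***Step 1: One grid for each target.*** By the Arzelà–Ascoli theorem, $\mathcal H$ has a finite uniform $\varepsilon/4$-net $G^+_1,\dots,G^+_T$. Take $\delta$, $N_1$ and $x(u)$ from Appendix A.1, and put $h=\delta/\sqrt{N_1}$ and $\theta=h/(4T)$. For $t\in[T]$, define the continuous functions
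$$
\rho_t(u)=\min_{i\le N_1}\operatorname{dist}\bigl(x_i(u),h(\mathbb Z+t/T)\bigr),
\qquad
r_t=3\sum_{t'\le t}\min\{1,(2-\rho_{t'}/\theta)_+\}.
$$
Each coordinate is at distance less than $2\theta$ from at most one of the shifted lattices. Hence $0\le r_t\le3N_1$. If $t<t'$ and $\rho_{t'}(u)\le\theta$, then $r_{t'}(u)\ge r_t(u)+3$.

***Step 2: The dictionary.*** Fix $j\in\{0,\dots,3N_1\}$. By Step 1, the compact sets
$$
A_{j,t}=\{u\in K:\rho_t(u)\le\theta,\ |r_t(u)-j|\le1\},\qquad t\in[T],
$$
are pairwise disjoint. Choose continuous functions $\zeta_{j,t}:K\to[0,1]$, with disjoint supports as $t$ varies, that equal one on $A_{j,t}$. Put $E_j=\sum_t\zeta_{j,t}G^+_t$. Let $\mathcal N$ consist of these $3N_1+1$ maps and the constants from an $\varepsilon/4$-net in $K'$. Then $\log|\mathcal N|\le Cm_\varepsilon$.

***Step 3: The gate.*** Given $G^+$, choose $G_t^+$ within $\varepsilon/4$ of it. Each open cube of the $t$th grid has diameter $\delta$. So $G_t^+$ varies by at most $\varepsilon/4$ on the inputs whose coordinates lie in that cube. Attach to the cube a constant in $\mathcal N$ that is within $\varepsilon/2$ of $G_t^+$ on those inputs.

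Put $\lambda=(1-\rho_t/\theta)_+$. Give weight $1-\lambda$ to the constant attached to the cube containing $x(u)$. These weights are continuous, because $1-\lambda$ vanishes on the walls of the grid. Give $E_j$ the weight $\lambda(1-|r_t-j|)_+$.

The weights sum to one, and at most three are nonzero. Whenever $E_j$ has positive weight, $u\in A_{j,t}$ and hence $E_j(u)=G_t^+(u)$. The total error is at most $3\varepsilon/4$. ∎

## References

[1] R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 28:253–263, 2008.

[2] M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 73(115):331–355, 1967.

[3] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[4] E. Boix-Adserà and P. Rigollet. The power of fine-grained experts: Granularity boosts expressivity in Mixture of Experts. arXiv:2505.06839, 2025.

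[5] R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 63:469–478, 1989.

[6] X. Goaoc, A. F. Holmsen and Z. Patáková. Intersection patterns in spaces with a forbidden homological minor. arXiv:2103.09286, 2021.

[7] X. Goaoc, P. Paták, Z. Patáková, M. Tancer and U. Wagner. Bounding Helly numbers via Betti numbers. arXiv:1310.4613, 2013.

[8] M. Gromov. Isoperimetry of waists and concentration of maps. *Geometric and Functional Analysis*, 13:178–215, 2003.

[9] A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

[10] R. Karasev. An analogue of Gromov's waist theorem for coloring the cube. arXiv:1109.1078, 2011.

[11] A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR*, 114:953–956, 1957.

[12] A. Kratsios, T. Furuya, A. Lara, M. Lassas and M. de Hoop. Mixtures of neural operators reduce active complexity in operator learning. arXiv:2404.09101, 2024.

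[13] A. Kratsios, H. Sáez de Ocáriz Borde, T. Furuya and M. T. Law. Approximation rates and VC-dimension bounds for (P)ReLU MLP mixture of experts. arXiv:2402.03460, 2024.

[14] S. Lanthaler. Operator learning of Lipschitz operators: An information-theoretic perspective. arXiv:2406.18794, 2024.

[15] S. Lanthaler and A. M. Stuart. The parametric complexity of operator learning. *IMA Journal of Numerical Analysis*, 46(2):647–712, 2026.

[16] A. Martins and R. Astudillo. From softmax to sparsemax: A sparse model of attention and multi-label classification. In *International Conference on Machine Learning*, 2016.

[17] T. Tran Huu, H.-T. Nguyen, T.-H. Nguyen, N.-T. Ho, V.-H. Tran, T. Quan and T. M. Nguyen. Geometric and stochastic analysis of discontinuities in sparse mixture-of-experts. arXiv:2606.19036, 2026.

[18] Z. Wang, J. Zhu and J. Chen. ReMoE: Fully differentiable mixture-of-experts with ReLU routing. In *International Conference on Learning Representations*, 2025.
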